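# Steepest Subdifferential Descent Can Take Exponentially Many Steps under Statistical Multiresolution Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of one exact iteration of the alternating directions method of multipliers for problems with exactly penalized multiresolution constraints. Aspelmeier, Charitha and Luke evaluate the prox mapping of the penalty by an active set method, steepest subdifferential descent. We analyze this method in the form that follows the steepest descent curve from breakpoint to breakpoint. For signals of length $n$, with all intervals of length at most $L$ as windows, the worst-case number of steps is $2^{\Theta(n)}$ for every fixed $L\ge3$. This is attained by runs that start close to the solution and remain feasible. For $L\le2$, every run that remains feasible has $O(n^5)$ steps. For images with $n$ pixels and square windows of sides $1$ and $2$, the exponential bound holds even when the method starts at the data. For these image windows and a squared norm objective, the solution of the penalized denoising problem can have $2^{\Omega(n)}$ affine pieces as a function of the penalty parameter. In all cases the constraint matrix is the fixed one of the application.

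**2020 Mathematics Subject Classification:** Primary 90C20, 90C60; Secondary 49M37, 65K05, 94A08.

**Keywords:** Active set method, ADMM, exact penalization, lower bound, regularization path, statistical multiscale analysis, subgradient flow.

## 1. Introduction

Aspelmeier, Charitha and Luke [1] proved local linear convergence of the alternating directions method of multipliers (ADMM) for convex piecewise linear-quadratic problems with relatively isolated fixed points. They applied this to the multiresolution estimators of [8]. Sharper and more general rates have since appeared [13, 16]. These results count iterations in which the prox mappings are evaluated exactly. For the multiresolution penalty, [1, Section 4.1] provides an exact inner solver and describes its active set as growing at every step. That would limit the number of inner steps to the order of the number of windows. We show that no polynomial bound holds for either of the two window systems used in [1]: intervals of lengths $1$ to $20$, and squares of sides $1$ and $2$.

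Exponential examples are known for related methods. The closest concerns the gravitational method, which is steepest descent for linear programs [15]. Others concern Wolfe's method [6], active set methods for convex maximization [2], and the regularization paths of support vector machines [9] and of the lasso [14]. For the simplex method there are examples with totally unimodular matrices [17]. In these works the constraint matrix is designed for the purpose. Results for matrices prescribed by applications point the other way. Projection curves onto cubes and simplices have $O(n)$ breakpoints [10], and the path of the weighted one-dimensional fused lasso has $O(n^2)$ pieces [3].

To our knowledge, the bounds below are the first exponential lower bounds for steepest descent curves on a fixed translation-invariant system of constraints. Only the data and, for signals, the starting point are chosen. Moving sums of three consecutive entries suffice (Theorem 4.2), and for feasible runs sums of two do not (Theorem 4.4). For images, the exponential cost can occur in the first ADMM iteration from the initialization of [1] (Theorem 4.5). The same construction gives an exponentially long exact penalty path (Theorem 4.6).

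### 1.1 Notation and definitions

The norm $\|\cdot\|$ is Euclidean, and $t_+=\max\{t,0\}$. For a closed convex set $S$ we write $P_S$ for the projector, $\iota_S$ for the indicator function and $N_S$ for the normal cone. Derivatives in time are right derivatives.

A *window* is a set of pixels, identified with its indicator vector $a\in\{0,1\}^n$. We consider two systems $\mathcal W$:

- $\mathcal W_L$, all intervals of length at most $L$ in $\{1,\dots,n\}$;
- $\mathcal W_\square$, all squares of side $1$ or $2$ in an image with $n=N^2$ pixels.

With the usual scaling of the windows to unit norm, put
$$\|x\|_{\mathcal W}=\max_{a\in\mathcal W}\frac{|\langle a,x\rangle|}{\|a\|},\qquad K=\{x:\|x\|_{\mathcal W}\le1\}.$$
The exactly penalized problem of [1] is
$$\underset{u}{\text{minimize}}\quad J(u)+\rho\,\big(\|Au-y\|_{\mathcal W}-q\big)_+ .\tag{$\mathcal P_\rho$}$$
After rescaling, $q=1$. Let ADMM have parameter $\eta$, multiplier $b$ and auxiliary variable $v$. In terms of $x=v-y$, $z=Au+b/\eta-y$ and $\gamma=\rho/\eta$, the update of $v$ solves
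$$\underset{x}{\text{minimize}}\quad h(x)+\tfrac12\|x-z\|^2\tag{1.1}$$
with $h=h_\gamma:=\gamma(\|\cdot\|_{\mathcal W}-1)_+$. We state the inner solver for any proper polyhedral convex function $h$.

> **Algorithm 1.1 (steepest subdifferential descent).**
>
> **Initialization.** Choose $x^0\in\operatorname{dom}h$.
>
> **General step** ($l=0,1,\dots$). Compute $\nu^l=P_{\partial h(x^l)}(z-x^l)$ and the *target* $\xi^l=z-\nu^l$. If $\xi^l=x^l$, stop. Otherwise let $x^{l+1}$ be the farthest point of the segment $[x^l,\xi^l]$ such that $h$ is finite and affine on $[x^l,x^{l+1}]$.

As printed, [1, Algorithm 4.2] moves along the least-norm subgradient instead of its negative, and its step length rule presupposes that no index leaves the active set. Algorithm 1.1 uses the descent sign, allows indices to leave, and does not overshoot the minimizer on the ray. We take this to be the intended method, and all our statements refer to it.

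### 1.2 Preparatory results

The following facts are standard in substance; see [5] for subgradient flows.

**Proposition 1.2 (the algorithm traces the flow).** *Let $h$ be described by $N_h$ affine pieces and inequalities.*

*(i) The target $\xi^l$ minimizes $h_{x^l}+\frac12\|\cdot-z\|^2$, where $h_x=h(x)+h'(x;\cdot-x)$. Consecutive steps have different targets, and (1.1) is solved after at most $2^{N_h}$ steps.*

*(ii) Traverse the $l$th segment according to $\dot x=\xi^l-x$. The resulting curve is the unique solution of*
$$\dot x\in z-x-\partial h(x),\qquad x(0)=x^0.\tag{1.2}$$
*For any fixed $\bar x$, the vector $e^t(x(t)-\bar x)$ is an affine function of $e^t$ during each step.*

*(iii) Solutions $x,\tilde x$ of (1.2) with data $z,\tilde z$ satisfy*
$$\|x(t)-\tilde x(t)\|\le e^{-t}\|x(0)-\tilde x(0)\|+(1-e^{-t})\|z-\tilde z\|.\tag{1.3}$$

*Proof.* Consider a step from $x$ to $x^+$, with subgradient $\nu$ and target $\xi$. The projection $\nu$ maximizes $\langle\cdot,\xi-x\rangle$ over $\partial h(x)$, so $h'(x;\xi-x)=\langle\nu,\xi-x\rangle$. Hence $x^+\ne x$, and $h$ agrees on $[x,x^+]$ with its affine minorant $\ell=h(x)+\langle\nu,\cdot-x\rangle$. Thus $\nu$ is a subgradient along the whole step. In particular, if $x^+=\xi$, then $x^+$ solves (1.1).

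The point $\xi$ is the unique minimizer of $\ell+\frac12\|\cdot-z\|^2$, and $\ell\le h_x$ with equality at $\xi$. This proves the first claim. Since also $\ell\le h_{x^+}$, the value $\min(h_x+\frac12\|\cdot-z\|^2)$ increases strictly from $x$ to $x^+$ unless the target is unchanged. If $x^+\ne\xi$, an unchanged target would make $h=\ell$ beyond $x^+$, contrary to the choice of $x^+$. There are at most $2^{N_h}$ different functions $h_x$, and (i) follows.

The curve in (ii) solves (1.2), the last segment taking infinite time. On a segment, $x(t)-\xi^l$ is a constant multiple of $e^{-t}$. Monotonicity of $\partial h$ gives $\frac{d}{dt}\|x-\tilde x\|\le-\|x-\tilde x\|+\|z-\tilde z\|$ almost everywhere. This yields (1.3) and uniqueness. $\square$

Our lower bounds therefore apply to every implementation that follows the steepest descent curve segment by segment.

## 2. Pulse Doubling in Cascades of Queues

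The slack of a constraint under steepest descent behaves like a fluid queue, as in the reflection problem of [11]. In this section we show that a fixed cascade of queues doubles the number of pulses in a signal, even in the presence of small errors. Recursive doubling is the usual plan for examples of Klee–Minty type. The difficulty here is that the coefficients cannot be tuned, so errors must not accumulate from one doubling to the next.

A *signal* in this section is a right-continuous step function on $[0,\infty)$.

**Definition 2.1 (stage).** A *stage* with threshold $\theta$, parameter $\beta\ge0$ and accuracy $\varepsilon$ relates an input signal $U$, an output signal $\widehat U$, and a continuous piecewise affine *queue* $w\ge0$ with $w(0)=0$, by
$$\dot w=\begin{cases}U-\theta+e,&w>0,\\ (U-\theta+e)_+,&w=0,\end{cases}\qquad \widehat U=U-(1+\beta)\dot w+\hat e .\tag{2.1}$$
The errors are arbitrary subject to $|e|,|\hat e|\le\varepsilon(1+|U|)$.

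The stage is *idle* when $w=\dot w=0$, and *busy* otherwise. For bounded inputs,
$$\widehat U=U+O(\varepsilon)\ \text{ when idle},\qquad \widehat U=\theta-\beta(U-\theta)+O(\varepsilon)\ \text{ when busy}.\tag{2.2}$$
Fix $\beta>0$. A stage with this parameter is a *fold*, and a stage with parameter $0$ is a *clip*.

**Definition 2.2 (pulse train).** A *type* is a tuple $(\ell,B,E,Y,c)$ with $\ell<B\le E<Y$ and $c>0$. A signal $U$ is a *train* of this type with tolerance $\delta$ if there are finitely many nonempty intervals $[s_i,t_i)$, the *pulses*, with these properties:

- $|U-Y|\le\delta$ on the pulses, and $\ell\le U\le E$ elsewhere;
- $U\le B$ on the *recovery intervals* $[t_i,t_i+c(t_i-s_i))$;
- the pulses and recovery intervals are pairwise disjoint.

Consider a finite cascade of stages, each feeding the next. It *converts* one type into another *with multiplicity $j$* if there are $\delta,\Lambda>0$ for which the following holds. At every accuracy $\varepsilon\le\delta$, each train of the first type with tolerance $\delta$ produces a train of the second type with tolerance $\Lambda\varepsilon$. Moreover, each input pulse of length $T$ gives rise to $j$ output pulses of length at least $T/\Lambda$. These and their recovery intervals lie within the input pulse and its recovery interval.

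Since the output tolerance tends to zero with $\varepsilon$, conversions can be composed. Their multiplicities multiply.

**Lemma 2.3 (amplifying and splitting).** *Let $(\ell,B,E,Y,c)$ be a type and put $\Delta=Y-B$.*

*(i) For $0<d\le\Delta$, a fold followed by a clip converts it into $(\ell-d,\,B+d,\,Y,\,Y+\beta\Delta/2,\,1)$ with multiplicity $1$.*

*(ii) Two folds followed by a clip convert it into some type with multiplicity $2$.*

*Proof.* Let $\omega>0$ be small and $\delta=\omega^3$. Implied constants depend only on $\beta$ and the type. All thresholds will exceed $(E+Y)/2$, so once all queues are empty they remain so until the next pulse. We will see that they empty within each recovery interval. It therefore suffices to treat one pulse $P$, of length $T$, that finds all queues empty.

In both parts the first stage is a fold with threshold $Y-\omega$. Its queue fills on $P$ at rate $\omega+O(\omega^3)$. It then drains at a rate between $\Delta/2$ and $O(1)$, during an interval $Q$ of length $\Theta(\omega)T$. By (2.2) its output is
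$$\begin{array}{ll}
Y_1+O(\omega^3),\ \text{ where } Y_1=Y-(1+\beta)\omega,&\text{on }P,\\
\text{between }Y+\beta\Delta-O(\omega)\text{ and }O(1)&\text{on }Q,\\
U+O(\omega^3)&\text{elsewhere.}
\end{array}\tag{2.3}$$

Part (i). Give the clip the threshold $Y'=Y+\beta\Delta/2$. It is idle on $P$, fills at a bounded positive rate on $Q$, and then drains at rate at least $\Delta$. So it is busy on a single interval of length $\Theta(\omega)T$, where its output is $Y'+O(\varepsilon)$. This interval is the new pulse. It is followed by at least $cT/2$ time units on which the output is at most $B+d$. Off the new pulse the output lies in $[\ell-d,Y]$. $\triangle$

Part (ii). Give the second fold the threshold $Y_1-\omega$. It fills on $P\cup Q$, reaching the level $\Theta(\omega)T$. It then drains during an interval $Q'$ of length $\Theta(\omega)T$. Its output is bounded, and it is
$$\begin{array}{ll}
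Y_2+O(\omega^3),\ \text{ where } Y_2=Y-2(1+\beta)\omega,&\text{on }P,\\
\text{at most }Y-\beta^2\Delta+O(\omega)&\text{on }Q,\\
\text{at least }Y+\beta\Delta-O(\omega)&\text{on }Q',\\
U+O(\omega^3)&\text{elsewhere.}
\end{array}$$
Give the clip the threshold $Y'=Y_2-\omega^2$. It fills on $P$ at rate $\Theta(\omega^2)$ and empties within the first $O(\omega^2)T$ time units of $Q$. It is idle on the rest of $Q$, which has length at least $c_0\omega T$ for a constant $c_0>0$. It fills again on $Q'$ and empties $O(\omega)T$ time units later, leaving at least $cT/2$ of the recovery interval.

The two busy intervals are the new pulses, and on them the output is $Y'+O(\varepsilon)$. The first has length between $T$ and $2T$, and the second has length $\Theta(\omega)T$. Elsewhere the output is bounded below by a constant $\ell'$ and above by
$$E'=\max\{(E+Y)/2,\ Y-\beta^2\Delta/2\}<Y'.$$
The new type is $(\ell',E',E',Y',c_0\omega/2)$. $\square$

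Call $(-1,E_*,E_*,1,1)$, with $E_*=4/(4+\beta)$, the *standard type*.

**Theorem 2.4 (a self-reproducing block).** *For each $\beta>0$ there is a finite cascade of folds and clips which, followed by division of the output by a constant $\Gamma>0$, converts the standard type into itself with multiplicity $2$. Its first queue is empty at the start of each input pulse, and is at least a fixed positive multiple of the pulse length at its end.*

*Proof.* Apply Lemma 2.3(ii) once. Then apply Lemma 2.3(i) repeatedly, using $d_j=\min\{2^{-j},\beta\Delta_j/4,\Delta_j\}$ in the $j$th application. The numbers $\ell_j$ and $B_j$ stay bounded, while $\Delta_{j+1}\ge(1+\beta/4)\Delta_j$. Hence $Y_j\to\infty$ and
$$E_{j+1}/Y_{j+1}=Y_j/Y_{j+1}\to 2/(2+\beta)<E_*.$$
For large $j$, division by $\Gamma=Y_j$ therefore gives a train of standard type. The last assertion was shown just before (2.3). $\square$

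## 3. Realization by Chains of Constraints

A cascade transmits information in one direction, whereas constraints interact through a symmetric Gram matrix. We suppress the backward influence by separating the stages with runs of equality constraints. These runs have bounded length.

### 3.1 Chains and modules

**Assumption 3.1.**

(i) The *chain* $a_0,a_1,\dots$ is a finite sequence of vectors with $\|a_0\|^2=D_0\ge D$, $\|a_i\|^2=D$ for $i\ge1$, and $\langle a_i,a_{i+1}\rangle=C$, where $D>2|C|>0$. All other inner products vanish. Let $r$ be the root of $Cr^2+Dr+C=0$ with $0<|r|<1$.

(ii) Among any $20$ consecutive links $(a_i,a_{i+1})$ there is one to which a *gadget* can be attached. This is a list of further vectors, one of them called its *switch*, that are orthogonal to all chain vectors except $a_i,a_{i+1}$. The Gram matrix of link and gadget is always the same. Gadgets at least $20$ links apart are mutually orthogonal, and together with the chain they form a linearly independent family.

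(iii) Let $G^1$ be the Gram matrix of $a_i,a_{i+1}$ after projection onto the orthogonal complement of the gadget. Define $G^0$ likewise with the switch omitted. Then $G^0_{12}G^1_{12}<0$, and $G^1+CrI$ is positive definite.

We use three kinds of *modules*, each with a left and a right *port*:

- a *fold module* has ports $a_i,a_{i+1}$ and a gadget;
- a *clip module* has ports $a_i,a_{i+2}$, and its switch is $a_{i+1}$;
- a *blank* is a fold module whose switch is either deleted or declared an ordinary vector, so that it has no switch.

To represent a list of stages, place along the chain, for each stage, a blank followed by the corresponding module. Leave between $m$ and $2m$ links from $a_0$ to the first module and between successive modules, where $m\ge20$. Delete the chain from the $m$th vector after the last module onward. The result is a *configuration*. Its switches are denoted by $a_j^*$, where $j$ numbers the stages. All its other vectors except $a_0$ are called *pinned*.

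Given numbers $\mu_j$, consider a combination $\xi=-\sum_a\zeta_a a$ of the vectors of the configuration. Write $\zeta_i$ for the coefficient belonging to $a_i$, and put
$$V_0=-\langle a_0,\xi\rangle,\qquad V_j=-\langle a_j^*,\xi\rangle,\qquad \lambda_j=\zeta_{a_j^*}+\mu_j\quad(j\ge1).$$
We call $\xi$ a *state* if it is orthogonal to all pinned vectors, and $\lambda_j\ge0$ and $\lambda_jV_j=0$ for all $j\ge1$.

**Proposition 3.2 (realization of a cascade).** *Under Assumption 3.1 there is a $\beta>0$ with the following property. Fix $\varepsilon>0$ and a finite list of folds and clips, each followed by division by a positive constant. Repeat the list $k$ times, and let $\theta_j$, $\beta_j\in\{0,\beta\}$ and $\Gamma_j$ be the resulting thresholds, parameters and divisors.*

*For a suitable $m$ independent of $k$, one can choose the blanks, numbers $\mu_j$ and $\pi_j>0$, and linear functionals $U_j$, such that every state satisfies*
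$$V_j/\pi_j\ge U_j-\theta_j+e_j,\quad\text{with equality if }\lambda_j=0,\tag{3.1}$$
$$\Gamma_jU_{j+1}=U_j-(1+\beta_j)V_j/\pi_j+\hat e_j,\tag{3.2}$$
$$|U_1+\zeta_0|+|V_0-(D_0+Cr)\zeta_0|\le\varepsilon(1+|U_1|),\tag{3.3}$$
*where $|e_j|,|\hat e_j|\le\varepsilon(1+|U_j|)$. The numbers $|\mu_j|$, $\pi_j$ and $1/\pi_j$ are at most $2^{O(k)}$.*

*Proof.* We use the decomposition into forward and reverse waves familiar from transmission lines. Put $\kappa=C(r-r^{-1})=\sqrt{D^2-4C^2}$. For a module with ports $a_i,a_{i'}$ define incoming and outgoing amplitudes by
$$F=-C(\zeta_{i-1}-r\zeta_i),\qquad R=-C(\zeta_{i'+1}-r\zeta_{i'}),$$
$$\widehat F=\kappa\zeta_{i'}-R,\qquad \widehat R=\kappa\zeta_i-F.$$
Number all modules, including blanks, by $l=1,2,\dots$. Treat $a_0$ as the right port of a module $0$. Treat the first deleted chain vector, with coefficient zero, as the left port of a terminal module.

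*Propagation.* Suppose $m_l$ links separate modules $l$ and $l+1$, and index their vectors by $0,\dots,m_l$. Orthogonality of $\xi$ to the interior vectors reads $C\zeta_{i-1}+D\zeta_i+C\zeta_{i+1}=0$. Thus $\zeta_i=c_1r^i+c_2r^{m_l-i}$. Substitution gives $\widehat F_l=\kappa c_1$, $\widehat R_{l+1}=\kappa c_2$ and
$$F_{l+1}=r^{m_l}\widehat F_l,\qquad R_l=r^{m_l}\widehat R_{l+1}.\tag{3.4}$$

*One module.* Let $\widehat G$ be the Gram matrix of a module, with $Cr$ added to the two diagonal entries of the ports. It is positive definite, by Assumption 3.1(iii) for folds and blanks and by diagonal dominance for clips. Applied to the coefficients of the module, $\widehat G$ gives $F$ at the left port, $R$ at the right port, $V$ at the switch, and zero elsewhere. For a module with a switch, inversion gives
$$\lambda-\mu=\chi(V-\varphi F-\varphi'R),\qquad \widehat F=t^1F+\psi V+t'R,$$
with constants depending only on the kind of module, and with $\chi>0$.

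Let $R=0$. If $V=0$, then $\widehat F=t^1F$. If instead the coefficient of the switch is zero, then $\widehat F=t^0F$ with $t^0=t^1+\psi\varphi$. Taking Schur complements in these two cases shows that
$$t^i=\kappa\,[(G^i+CrI)^{-1}]_{21},\qquad i=0,1.$$
So $t^i$ has the sign of $-G^i_{12}$. For a fold, $\beta:=-t^0/t^1$ is therefore positive. For a clip the corresponding off-diagonal entries are $0$ and $-C^2/D$, so the same quotient is $0$. In both cases $\psi\varphi=-(1+\beta_l)t^1\ne0$, and with $t_l=t^1$ we obtain
$$V_l=\varphi_lF_l+\varphi_l'R_l+\frac{\lambda_l-\mu_l}{\chi_l},\qquad
\widehat F_l=t_l\Big(F_l-(1+\beta_l)\frac{V_l}{\varphi_l}\Big)+t'_lR_l.\tag{3.5}$$
A blank satisfies $\widehat F_l=t_lF_l+t_l'R_l$. Here $t_l$ can be chosen as either of the numbers $t^0,t^1$ of a fold, and these have opposite signs.

*Scaling.* Put $\sigma_1=-\kappa r^{m_0}$ and $\sigma_{l+1}=r^{m_l}t_l\Gamma_l\sigma_l$, with $\Gamma_l=1$ for blanks. Choose the blanks successively so that $\pi_l:=\varphi_l\sigma_l>0$ at every module with a switch. Set $\mu_l=\chi_l\pi_l\theta_l$ and $U_l=F_l/\sigma_l$. Then (3.4) and (3.5) give (3.1) and (3.2), with errors $O(|R_l/\sigma_l|)$. A blank gives $U_{l+1}=U_l+O(|R_l/\sigma_l|)$.

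*The reverse waves.* Let $S_l=|\sigma_l|+|F_l|=|\sigma_l|(1+|U_l|)$. At each switch $V_l=0$ or $\lambda_l=0$, so (3.5) gives $|V_l|=O(S_l+|R_l|)$. Hence there is a $\Lambda\ge1$, independent of $m$ and $k$, such that
$$|\widehat R_l|\le\Lambda(S_l+|R_l|),\qquad S_{l+1}\le\Lambda|r|^m(S_l+|R_l|).$$
If $|R_{l+1}|\le S_{l+1}$, it follows from (3.4) that
$$|R_l|\le2\Lambda^2|r|^{2m}(S_l+|R_l|).$$
The same bound holds at the last module, because $\widehat R=-F$ at the terminal one. For large $m$, downward induction now gives $|R_l|\le4\Lambda^2|r|^{2m}S_l\le S_l$ for all $l\ge1$.

At the left end, $U_1=-\zeta_0+R_0/\kappa$ and $V_0=(D_0+Cr)\zeta_0-R_0$. Here $|R_0|=O(|r|^{2m})(1+|U_1|)$. Thus all errors are $O(|r|^{2m})(1+|U_l|)$, uniformly in $k$. Since $|U_{l+1}|=O(1+|U_l|)$, the error of each blank can be absorbed into (3.2) for the preceding stage, or into (3.3) for the first blank. Renumber by stages and take $m$ large. The size bounds follow from the recursion for $\sigma_l$. $\square$

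### 3.2 Long paths in the associated cones

For a configuration define
$$\mathcal C=\{p:\langle a,p\rangle=0\text{ for pinned }a,\ \ \langle a_j^*,p\rangle\le0\text{ for all }j\},$$
and let $\mathcal C_0=\{p\in\mathcal C:\langle a_0,p\rangle\le0\}$.

**Theorem 3.3 (exponentially many oscillations).** *Let Assumption 3.1 hold. Each of the following is achieved by a configuration using $O(k)$ chain vectors and a vector $g$ in its span with $\|g\|\le2^{O(k)}$.*

*(i) Let $p^0\in\mathcal C_0$ be orthogonal to all switches, with $w_0:=-\langle a_0,p^0\rangle>0$. There is a continuous piecewise affine path $p$ in $\mathcal C_0$ with*
$$p(0)=p^0,\qquad g-\dot p\in N_{\mathcal C_0}(p),\qquad\|\dot p\|\le\|g\|.$$
*For one switch, the slack $-\langle a_j^*,p(s)\rangle$ is alternately $0$ and at least $2^{-O(k)}w_0$ at $2^{k+1}$ increasing times in $[0,O(w_0)]$.*

*(ii) Let $p(\zeta)=P_{\mathcal C}(g-\zeta a_0)$. Some linear functional of $p(\zeta)$ is alternately at most $-1$ and at least $1$ at $2^k+1$ increasing values of $\zeta\in[-2,2]$.*

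*Proof.* Part (i). Apply Proposition 3.2 to $k+1$ copies of the block of Theorem 2.4, with a small $\varepsilon$ independent of $k$. Put $g=a_0+\sum_j\mu_ja_j^*$. Let $x$ solve (1.2) for $h=\iota_{\mathcal C_0}$, $z=g$ and $x(0)=p^0$, and set
$$p(s)=(1+s)\,x(\log(1+s)).$$
Then $\dot p=x+\dot x$ is the current target. It is the projection of $g$ onto the cone defined by the active constraints, so $\|\dot p\|\le\|g\|$.

The vector $g-\dot p$ is normal to $\mathcal C_0$ along the whole step. Its coefficient on $a_j^*$ is $\lambda_j$, and its coefficient on $a_0$ is $\zeta_0+1$. These are nonnegative, and each vanishes unless its constraint is tight throughout the step. Hence $\dot p$ is a state. By (3.1) and (3.2), the signals $U_j(\dot p)$ and the queues $-\langle a_j^*,p\rangle/\pi_j$ satisfy (2.1), with outputs $\Gamma_jU_{j+1}$.

While the constraint of $a_0$ is slack, $\zeta_0=-1$. Then (3.3) gives $U_1=1+O(\varepsilon)$ and $V_0=-(D_0+Cr)+O(\varepsilon)<0$. So this slack reaches zero at a time $\Theta(w_0)$ and stays zero. Afterwards $V_0=0$, and (3.3) gives $U_1=O(\varepsilon)$.

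Thus $U_1$ is a standard train with one pulse. By Theorem 2.4, the input of the last block has $2^k$ pulses in $[0,O(w_0)]$, each of length at least $2^{-O(k)}w_0$. The first switch of that block has the stated property. $\triangle$

Part (ii). We iterate a tent map. Use $k$ folds with $\theta=\beta/(2+\beta)$ and $\Gamma=\theta/2$, and put $g=\sum_j\mu_ja_j^*$. The vector $p(\zeta)$ is a state with $\zeta_0=\zeta$ and $V_j\ge0$ for $j\ge1$. For $|U_j|\le1$ we therefore have
$$U_{j+1}=\Gamma^{-1}\big(U_j-(1+\beta)(U_j-\theta)_+\big)+O(\varepsilon).$$
At $U_j=-1,\theta,1$ the main term equals $-2/\theta,\,2,\,-2$. All $U_j$ are continuous in $\zeta$, so each passage of $U_j$ across $[-1,1]$ produces two passages of $U_{j+1}$. By (3.3), $U_1$ makes one such passage on $[-2,2]$. $\square$

## 4. Application: Multiresolution Constraints for Signals and Images

Our configurations will consist of windows of the largest size, possibly projected onto the orthogonal complement of some further largest windows. In that case Section 3 is applied within this complement, and the further windows also count as pinned. Call all these windows *selected*. Implied constants may depend on $L$ and $\gamma$, except that those in $2^{\Omega(n)}$ depend only on the window system.

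The largest windows have distinct first pixels in lexicographic order, so they form a triangular system. In particular they are linearly independent. By back substitution there is a $\psi$, with entries at most $2^{O(n)}$ in modulus, whose sum is $0$ on the selected windows and $1$ on the other largest windows.

Consider the positive constant vector for which all largest windows are tight. It satisfies the remaining inequalities of $K$ with a fixed margin. Subtracting a small multiple of $\psi$ gives a point $\bar x\in K$ such that
$$\langle a,\bar x\rangle=\|a\|\text{ for selected }a,\quad\text{and all other inequalities of $K$ have slack at least }2^{-O(n)}.\tag{4.1}$$

**Lemma 4.1 (from the cone to the penalty).** *Suppose the selected windows form the configuration of Theorem 3.3(i), with $k=O(n)$. Let $\hat x\in K$ be tight on the pinned windows and the switches, with slack $w_0\ge2^{-O(n)}$ on $a_0$. Let $\nu=\sum c_aa$ be a nonnegative combination of pinned windows with $\sum c_a\|a\|\le\gamma/2$.*

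*Then there are $\delta,\delta'$ with $2^{-O(n)}\le\delta'\le\delta/2\le2^{-n-1}$, and a vector $z$ with $\|z-\bar x-\nu\|\le\delta/2$, such that the following hold for $h=h_\gamma$.*

*(i) The run from $\hat x$ with data $z$ stays in $K$.*

*(ii) Every run whose data lie within $\delta'$ of $z$, and whose curve passes within $\delta$ of $\hat x$, has at least $2^k$ steps.*

*Proof.* Take $g$ and $p$ from Theorem 3.3(i), with $p^0=\hat x-\bar x$. The vector $g-\dot p$ is a combination of selected windows, with coefficients at most $2^{O(n)}$ in modulus by triangularity. Put $\tilde g=g+M\sum_{a\text{ pinned}}a$. For a suitable $M=2^{O(n)}$, the vector $\tilde g-\dot p(s)$ is always a nonnegative combination of selected windows orthogonal to $p(s)$.

For $\tau>0$ set
$$z=\bar x+\nu+\tau\tilde g,\qquad s=\tau(e^t-1),\qquad x(t)=\bar x+e^{-t}p(s).$$
The selected inequalities hold at $x(t)$ because $p(s)\in\mathcal C_0$. Since $\|p(s)-p^0\|\le s\|g\|$, we can write
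$$x(t)=e^{-t}\hat x+(1-e^{-t})(\bar x+d(t)),\qquad\|d(t)\|\le\tau\|g\|.$$
By (4.1), the other inequalities hold as well when $\tau=2^{-O(n)}$ is small enough. Differentiation gives
$$z-x-\dot x=\nu+\tau(\tilde g-\dot p).$$
This is a nonnegative combination $\sum c'_aa$ of windows that are tight at $x(t)$. For small $\tau$ it satisfies $\sum c'_a\|a\|\le\gamma$, so it belongs to $\partial h_\gamma(x(t))$. Thus $x$ solves (1.2), which proves (i).

Let $\tilde x$ be the curve of a run as in (ii), with time shifted so that $\|\tilde x(0)-\hat x\|\le\delta$. Put $\tilde p(s)=e^t(\tilde x(t)-\bar x)$. By Proposition 1.2, $\tilde p$ is affine during each step, and
$$\|\tilde p(s)-p(s)\|\le\delta+s\delta'/\tau .$$
Choose $\delta$ to be a small fraction of the oscillation height in Theorem 3.3(i), and at most $2^{-n}$. Next decrease $\tau$ so that $\tau\|\tilde g\|\le\delta/2$. Finally choose $\delta'\le\delta/2$ so that $s\delta'/\tau\le\delta$ on the time interval of that theorem. All three numbers can be taken at least $2^{-O(n)}$.

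The slack of the distinguished switch along $\tilde p$ then still alternately rises and falls between $2^{k+1}$ successive times. This requires at least $2^k$ affine pieces. $\square$

### 4.1 Signals

**Theorem 4.2 (windows of length three or more).** *Fix $L\ge3$ and $\gamma>0$, and let $\mathcal W=\mathcal W_L$. For all large $n$ there are $z$ and $x^0\in K$ for which Algorithm 1.1, applied to $h_\gamma$, takes $2^{\Omega(n)}$ steps. The run stays in $K$, and $x^0$ lies within $2^{-n}$ of the solution.*

*The bound on the number of steps persists on a ball of radius $2^{-O(n)}$ about $(z,x^0)$. In particular it holds for some rational inputs with $O(n)$ bits per entry. The worst-case number of steps is $2^{\Theta(n)}$.*

*Proof.* Let $a_i$ be the interval of length $L$ starting at $1+i(L-1)$. This is a chain of length $\Omega(n)$ with $D_0=D=L$, $C=1$ and $|r|<1/2$.

The gadget at a link consists only of a switch, namely $a_i$ shifted one pixel to the right. It shares $L-1$ pixels with $a_i$ and two with $a_{i+1}$. Since $L\ge3$, it meets no other chain window. Hence
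$$G^0_{12}=1,\qquad G^1=\begin{pmatrix}2-1/L&-(L-2)/L\\-(L-2)/L&L-4/L\end{pmatrix}.$$
The diagonal entries of $G^1$ are at least $5/3$, so $G^1+CrI$ is positive definite by diagonal dominance. Thus Assumption 3.1 holds, and we may take $k=\Omega(n)$.

Obtain $x^0=\hat x$ from $\bar x$ by lowering the first pixel by a sufficiently small amount $2^{-O(n)}\le2^{-n-1}$. This pixel lies in no selected window except $a_0$. Apply Lemma 4.1 with $\nu=0$. The prox mapping is nonexpansive and fixes $\bar x$, so the solution lies within $\delta/2$ of $\bar x$. The upper bound is Proposition 1.2(i), since $h_\gamma$ has $O(n)$ pieces. $\square$

**Remark 4.3 (conditioning).** The matrix of intervals is totally unimodular. Moreover, the Gram matrix of the selected windows has condition number bounded independently of $n$. Indeed, each chain window that is not a port of a gadget has a pixel of its own. The three coefficients at a gadget then follow by back substitution. So each coefficient of a combination of selected windows is a bounded combination of boundedly many nearby pixel values.

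**Theorem 4.4 (windows of length at most two).** *Let $\mathcal W=\mathcal W_L$ with $L\le2$. Every run of Algorithm 1.1 for $h_\gamma$ that stays in $K$ has $O(n^5)$ steps, with an absolute constant. For given $z$ and $x^0\in K$, the run stays in $K$ whenever $\gamma$ is large enough.*

*Proof.* On $K$ we have $\partial h_\gamma\subset N_K$. By Proposition 1.2, a run that stays in $K$ is therefore the run for $\iota_K$. Conversely, the finitely many normal vectors used by the run for $\iota_K$ are subgradients of $h_\gamma$ for large $\gamma$. So let $h=\iota_K$. We treat $L=2$; for $L=1$ omit the constraints on pairs.

The inequalities are $|x_i|\le1$ and $|x_i+x_{i+1}|\le\sqrt2$. When $|x_i|<\sqrt2-1$, none involving $x_i$ is tight, and $\dot x_i=z_i-x_i$. Hence each coordinate changes sign at most once. Time thus splits into at most $n+1$ phases, in each of which $\sigma_ix_i\ge0$ for fixed signs $\sigma_i$. We show that $O(n^4)$ steps start in each phase.

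Apply the isometry $p_i=(-1)^i(\sigma_ix_i-1/\sqrt2)$, keeping the names $z$ and $\xi^l$ for the transformed data and targets. Put $c=1-1/\sqrt2$. Every inequality that can be tight in the phase takes one of the forms
$$p_i\le c,\qquad p_i\ge-c,\qquad p_i\le p_j\quad(|i-j|=1).$$

Let $I_l$ be the set of inequalities tight at both $x^l$ and $\xi^l$. By Proposition 1.2(i), $\xi^l$ is the projection of $z$ onto the polyhedron defined by $I_l$. These inequalities are tight at $x^{l+1}$, so $\xi^{l+1}$ satisfies them too. On a maximal interval connected by inequalities of $I_l$, the vector $\xi^l$ equals $\pm c$ or the mean of $z$ over that interval. Thus all coordinates of all targets lie in a fixed set $\mathcal V$ of $O(n^2)$ numbers.

We pass to level sets, as is customary in isotonic regression [4, 12]. Fix $\tau\notin\mathcal V$, and let $\chi^l\in\{0,1\}^n$ indicate the coordinates with $\xi^l_i>\tau$. Call $\chi\in\{0,1\}^n$ *admissible* for $I_l$ if

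- it satisfies the order relations in $I_l$;
- $\chi_i=0$ whenever $p_i\le c$ is in $I_l$ and $c<\tau$;
- $\chi_i=1$ whenever $p_i\ge-c$ is in $I_l$ and $-c>\tau$.

Both $\chi^l$ and $\chi^{l+1}$ are admissible. The sums $S_j=\sum_{i\le j}(\tau-z_i)$, $0\le j\le n$, are distinct. Let $R_j\in\{0,\dots,n\}$ be their ranks, and define
$$\Psi(\chi)=\sum_{i=1}^n(R_i-R_{i-1})\chi_i\in\mathbb Z\cap[-n^2,n^2].$$

Suppose that changing $\chi^l$ from $0$ to $1$ on an interval $Q=[i,j]$ preserves admissibility. Then raising $\xi^l$ slightly on $Q$ preserves the inequalities in $I_l$, because each inequality that could obstruct this has its two sides separated by $\tau$. Optimality gives $\sum_Q(\xi^l-z)\ge0$, and hence $\sum_Q(\tau-z)>0$. Therefore $R_j>R_{i-1}$, and the change increases $\Psi$. Symmetrically, an admissible change from $1$ to $0$ on an interval increases $\Psi$.

Now split $\chi^{l+1}-\chi^l$ into maximal intervals on which it is $+1$ or $-1$. Each of these changes is admissible by itself. For example, let $Q$ carry the value $+1$, and let $p_i\le p_j$ be in $I_l$ with $i\in Q$ and $j\notin Q$. Then $\chi^{l+1}_j=1$, and maximality of $Q$ forces $\chi^l_j=1$.

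Since $\Psi$ is linear, it increases whenever $\chi^l$ changes. This happens at most $2n^2$ times. Take one $\tau$ in each gap of $\mathcal V$. Consecutive targets differ, so they differ in the level set of some such $\tau$. Hence at most $1+2n^2|\mathcal V|$ steps start in the phase. $\square$

### 4.2 Images

Label the window $\{i,i+1\}\times\{j,j+1\}$ by $(i,j)$. The windows with $i,j$ both even are disjoint, and we call them *tiles*. In the Appendix we construct a chain of $\Omega(n)$ largest windows, with gadgets, and a tile $T_0$ that meets $a_0$ in one pixel and misses all the others. All tiles except $T_0$ are pinned. After projection onto their orthogonal complement, Assumption 3.1 holds.

Let $x^\flat$ be half the sum of the pinned tiles. Then
$$x^\flat\in K,\qquad \langle a_0,x^\flat\rangle=\tfrac32,\qquad\langle a,x^\flat\rangle=2\ \text{ for every other selected }a.\tag{4.2}$$

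**Theorem 4.5 (starting at the data).** *Let $\mathcal W=\mathcal W_\square$ and $\gamma>0$. For all large $n=N^2$ there is a ball of data $z$, of radius $2^{-O(n)}$, on which Algorithm 1.1 for $h_\gamma$ with $x^0=0$ takes $2^{\Omega(n)}$ steps.*

*Consequently, let $A=\mathrm{Id}$ and $J=\alpha\|\cdot\|^2$, and fix $\alpha,\eta,\rho,q>0$. There are images $y$ for which the first update of $v$ in [1, Algorithm 4.1], computed by Algorithm 1.1 from the initial value $v=y$, takes $2^{\Omega(n)}$ steps.*

*Proof.* Put $\vartheta=\gamma/n$, $\nu=\vartheta x^\flat$ and $\hat x=(\bar x+\nu)/(1+\vartheta)$. The point $\hat x$ is a convex combination of $\bar x$ and $x^\flat$. By (4.2), the hypotheses of Lemma 4.1 hold with $k=\Omega(n)$ and $w_0=\vartheta/(2+2\vartheta)$.

For the data $\bar x+\nu$, the flow from $0$ is $(1-e^{-t})(\bar x+\nu)$ until it reaches $\hat x$. Data within $\delta'$ of the vector $z$ of the lemma are within $\delta$ of $\bar x+\nu$. By (1.3), their flows from $0$ pass within $\delta$ of $\hat x$. Lemma 4.1(ii) now applies.

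The initialization of [1, Algorithm 4.1] gives $b=0$ and $u=(\eta+1)y/(2\alpha+\eta+1)$. The first prox problem therefore has $z=-2\alpha y/(2\alpha+\eta+1)$, and every $z$ arises from some $y$. $\square$

The outer loop of [1] increases $\rho$ until the penalty is exact. Tracking the solution exactly during this increase can also be expensive.

**Theorem 4.6 (the exact penalty path).** *Let $\mathcal W=\mathcal W_\square$, $A=\mathrm{Id}$ and $J=\alpha\|\cdot\|^2$, with $\alpha,q>0$. For all large $n=N^2$ there is an image $y$ for which the solution of $(\mathcal P_\rho)$, as a function of $\rho$, has $2^{\Omega(n)}$ affine pieces.*

*Proof.* Rescale so that $q=1/2$. With $x=y-u$ and $\gamma=\rho/(2\alpha)$, the problem is to minimize $\frac12\|x-y\|^2+\gamma(\|x\|_{\mathcal W}-q)_+$. Take $g$ and $p(\zeta)$ from Theorem 3.3(ii), with $k=\Omega(n)$. For $|\zeta|\le2$ define
$$y=\bar x+\tau\Big(g+Ma_0+M\sum_{a\text{ pinned}}a\Big),$$
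$$Q(\zeta)=1+2\tau\langle a_0,p(\zeta)\rangle,\qquad x(\zeta)=\bar x+(Q(\zeta)-1)x^\flat+\tau p(\zeta).$$
By (4.2), $\langle a_0,x(\zeta)\rangle=2Q(\zeta)$. For the other selected windows, $\langle a,x(\zeta)\rangle=2Q(\zeta)+\tau\langle a,p(\zeta)\rangle$. For small $\tau$, (4.1) then gives $\|x(\zeta)\|_{\mathcal W}=Q(\zeta)>q$.

The vector $g-\zeta a_0-p(\zeta)$ is a combination of pinned windows and of switches orthogonal to $p(\zeta)$, the latter with nonnegative coefficients. All coefficients are bounded for $|\zeta|\le2$. For large $M$, therefore, $y-x(\zeta)$ is a nonzero nonnegative combination of windows at which $\|x(\zeta)\|_{\mathcal W}$ is attained. Hence $x(\zeta)$ is the solution for some $\gamma(\zeta)>0$.

By linear independence, $\zeta\mapsto p(\zeta)$ is injective. Firm nonexpansiveness of $P_{\mathcal C}$ then shows that $Q$ is strictly decreasing. The constraint violation of the solution is nonincreasing in $\gamma$, so $\gamma(\zeta)$ is strictly increasing.

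Finally, $p(\zeta)$ is a fixed affine function of $x(\zeta)$, because $Q(\zeta)=\frac12\langle a_0,x(\zeta)\rangle$. An affine functional of the solution thus alternates in sign at $2^k+1$ increasing values of $\rho$. This requires at least $2^k$ pieces. $\square$

**Remark 4.7 (lasso paths and projection curves).** In this proof $x(\zeta)=P_{QK}(y)$ with $Q=Q(\zeta)$. By duality, $y-P_{QK}(y)$ is the lasso fit with parameter $Q$ for the dictionary of normalized windows. The exponential behavior found in [14] therefore occurs for a fixed convolutional dictionary of unit-norm atoms with at most four nonzero entries.

Equivalently, the curve $s\mapsto P_K(sy)$ has $2^{\Omega(n)}$ breakpoints. A bound polynomial in the number of facets is conjectured for such curves in [10]. For arbitrary polytopes the dual form of [14] already excludes this. Theorem 4.6 shows that it fails for $K$ as well.

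## 5. Concluding remarks

The convergence theory of [1] is unaffected by these results. What they exclude is a polynomial worst-case bound on the work per iteration when the prox mapping is evaluated by exact steepest descent. They do not show that the prox mapping itself is hard to compute, since (1.1) is a convex quadratic program.

The constants in our exponents are small and have not been optimized, and we guarantee bad data only on exponentially small balls. The examples therefore say nothing about typical noisy data or about the particular experiments in [1].

Three cases remain open: signals started at $x^0=0$, runs with $L=2$ that leave $K$, and the system of all intervals, $L=n$. Our chain needs many overlapping windows of the largest length, which the last system does not have.

## Appendix

*A chain for the image windows.* Consider the windows at positions $c_0+i(2,2)+j(2,-2)$, where $c_0$ has odd coordinates. Each has one pixel in each of four tiles, and any two are disjoint. Two of them share a tile exactly when their indices $(i,j)$ are neighbors in $\mathbb Z^2$, and then they share just one.

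Take the rows $0\le i\le N'$ at $j=0,4,8,\dots\le N'$, and join them at alternate ends to form an induced path. For suitable $c_0$ and $N'=\Omega(N)$, this path fits in the tiled part of the image and has $\Omega(n)$ windows. Let $T_0$ be the tile of $a_0$ opposite to the one it shares with $a_1$.

After projection onto the orthogonal complement of the pinned tiles, the inner product of two windows is
$$|a\cap a'|-\tfrac14\sum_{T\ne T_0}|a\cap T|\,|a'\cap T|,$$
where $T$ runs over the tiles. Thus $D=3$, $D_0=13/4$ and $C=-1/4$.

To the link from $(1,1)$ to $(3,3)$ attach the gadget $(3,1),(1,2),(2,1)$, whose last window is the switch. Use translates of this arrangement on the rows traversed in this direction. On the other rows use translates of its half-turn about the center of the shared tile. At least three links away from the ends of a row, a gadget shares no tile with any chain window other than its ports. Gadgets on different rows, or at least $20$ links apart on the same row, share no tile. Linear independence follows from that of the largest windows. This gives Assumption 3.1(ii).

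In the order $(1,1),(3,3),(3,1),(1,2),(2,1)$, the projected Gram matrix is
$$\begin{pmatrix}
3&-\frac14&-\frac12&1&1\\
-\frac14&3&-\frac12&-\frac12&-\frac12\\
-\frac12&-\frac12&3&-\frac12&1\\
1&-\frac12&-\frac12&2&0\\
1&-\frac12&1&0&2
\end{pmatrix}.$$
Deleting the fifth vector and eliminating the fourth leaves the first matrix below. Eliminating both leaves the second:
$$\begin{pmatrix}\frac52&0&-\frac14\\0&\frac{23}8&-\frac58\\-\frac14&-\frac58&\frac{23}8\end{pmatrix},\qquad
\begin{pmatrix}2&\frac14&-\frac34\\\frac14&\frac{11}4&-\frac38\\-\frac34&-\frac38&\frac{19}8\end{pmatrix}.$$
Eliminating the third vector from each gives
$$G^0_{12}=-\frac5{92},\qquad G^1=\begin{pmatrix}\frac{67}{38}&\frac5{38}\\[2pt]\frac5{38}&\frac{409}{152}\end{pmatrix}.$$
The off-diagonal entries have opposite signs. Since $|Cr|<1/4$, the matrix $G^1+CrI$ is positive definite. This is Assumption 3.1(iii). $\square$
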